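# Ties and the Comparison of Two Samples with Irrelevant Data and a Common Verification Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose two regions are each measured $n$ times. Some measurements are irrelevant, and a relevant measurement of $x$ is verified with unknown probability $v(x)$. Lambert and Tierney (1997) bounded the difference between the relevant means by bounding each mean separately. If the regions have the same $v$, the set of possible differences can be far shorter than their interval, or even a point. This paper asks how much of that gain a confidence interval can realize if it must be valid for all distributions and every common $v$.

The answer depends on ties. Let the measurements be bounded and recorded to one of $K\ge n$ equally spaced values, and judge intervals at observable densities that are positive, continuous and piecewise analytic. The expected number of tied pairs is then of order $\tau=n^2/K$. If $\tau\to0$, no valid interval improves on Lambert and Tierney's in the limit. If $\tau\to\infty$, the whole gain can be realized, although maximum likelihood realizes none of it when $n/K\to0$. For all such densities, one variational formula gives the least amount by which a valid interval must overshoot, up to constants and a factor $\log^3\tau$ in the number of ties. The overshoot has exact order $\tau^{-1/4}$ when the verified densities are proportional. It has order $\tau^{-2/5}$, up to a logarithmic factor, when their ratio is monotone and not constant, and it is never of smaller order than $\tau^{-2/5}$.

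**Keywords** Honest Confidence Interval, Partial Identification, Rounding.

## 1 Background

A laboratory that measures trace pollutants cannot always confirm that a measurement belongs to the compound of interest. Lambert and Tierney (1997) modeled such data by allowing unverified measurements to be irrelevant and allowing the chance of verification to depend on the measurement. They showed that the mean of the relevant measurements is confined to an interval, which they estimated by nonparametric maximum likelihood. Dominitz and Sherman (2004) derived further bounds for one population.

The Love Canal study that motivated the model compared two regions, and each laboratory analyzed soil from both. If a laboratory verifies measurements in the same way for both regions, then much of its bias should cancel in the comparison. Yet Lambert and Tierney (1997, Section 5.2) observed that this assumption leaves their unrestricted estimates unchanged unless there are ties between regions. Is that a defect of maximum likelihood, or a limit on every method? It turns out to be a limit on every method when ties are absent, and a defect of maximum likelihood when ties are numerous but involve a small fraction of the data.

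Ties have a known role in distribution-free inference. Without them, many functionals admit only one-sided confidence statements (Donoho, 1988). Paninski (2008) showed that coincidences in a sparse sample detect departures from uniformity of size $\tau^{-1/4}$. The closest earlier work is that of Lee and Barber (2021), who found the threshold $K\asymp n^2$ and the rate $\tau^{-1/4}$ for distribution-free intervals for a regression function. Our endpoints are nonsmooth functionals that resemble an $L_1$ distance. Estimating such a distance takes about $K/\log K$ observations in the worst case (Valiant and Valiant, 2011), and Canonne, Jain, Kamath and Li (2022) give worst-case rates for the related tests. The results here instead describe the best interval at each fixed smooth distribution. The formula that does so, and the exponent $2/5$ that follows from it, appear to be new.

Section 2 states the model. Section 3 describes the possible differences and an enlargement of that set. Section 4 shows that the enlargement governs confidence intervals. An example is given in Section 5, and limitations are discussed in Section 6.

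## 2 The Statistical Model

Regions $j=1,2$ supply independent random samples of $n$ pairs $(X,Y)$, with $X\in[0,1]$. With probability $\pi_j$, the measurement $X$ is drawn from $F_j$ and is verified ($Y=1$) with probability $v(X)$. Otherwise it is drawn from $G_j$ and $Y=0$. Each region has a positive probability of verification. The function $v$ is the same in both regions, and nothing else is assumed. The parameter of interest is $\Delta=\mu_1-\mu_2$, where $\mu_j$ is the mean of $F_j$.

Let $p_j$ and $q_j$ be the densities of $(X,Y)$ in region $j$ at $Y=1$ and $Y=0$. Write $p=(p_1,p_2)$ and $z=(p_1,p_2,q_1,q_2)$. If $a_j$ is the density of $\pi_jF_j$, then

$$p_j\le a_j\le p_j+q_j,\qquad j=1,2, \tag{1}$$

$$p_1=va_1,\qquad p_2=va_2. \tag{2}$$

Conversely, any $a=(a_1,a_2)$ that satisfies (1) and (2) for some $v$ defines a model that generates $z$, with $G_j$ proportional to $p_j+q_j-a_j$. Its difference in means is

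$$\Delta(a)=\frac{\int xa_1}{\int a_1}-\frac{\int xa_2}{\int a_2}.$$

To allow ties, divide $[0,1]$ into $K$ equal cells. A *grid model* is one in which every $F_j$ and $G_j$ is concentrated on the cell midpoints. We represent its distributions by their histograms, which leaves all means unchanged.

Fix $0<\alpha<1/2$. A possibly randomized interval $[\hat\Delta_L,\hat\Delta_U]$ is *honest* if it contains $\Delta$ with probability at least $1-\alpha$ under every grid model.

An honest interval must be valid for irregular distributions, but we judge its length at regular ones. Call $z$ *smooth* if its four densities are positive and continuous on $[0,1]$ and analytic on each of finitely many closed intervals that cover $[0,1]$. Such densities are Lipschitz. Let $z^K$ denote their cell averages, and let $P_z$ denote sampling from $z^K$. Throughout,

$$K\ge n,\qquad \tau=n^2/K.$$

Constants $c,C>0$ may depend on $z$ and $\alpha$ and may change from line to line. Results are stated for upper endpoints. Exchanging the regions gives the results for lower endpoints.

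## 3 Identifiability

What would a common $v$ be worth if $z$ were known? Condition (1) alone gives the *separate interval* $[\Delta_L^s,\Delta_U^s]$, which is the difference of Lambert and Tierney's intervals for the two regions. For smooth $z$, conditions (1) and (2) together say that

$$a=(1+bR)\,p,\qquad R=\min(q_1/p_1,\ q_2/p_2), \tag{3}$$

for some function $b$ with values in $[0,1]$. Given such an $a$, with masses $\pi_j$ and means $\mu_j$, define its *switching function*

$$\psi(x)=\frac{(x-\mu_1)p_1(x)}{\pi_1}-\frac{(x-\mu_2)p_2(x)}{\pi_2}.$$

Theorem 1 is the two-sample analogue of the threshold rules of Lambert and Tierney (1997) and Aronow and Lee (2013). All proofs are in the appendix.

**Theorem 1** *Suppose $z$ is smooth. The possible values of $\Delta$ form a closed interval $[\Delta_L,\Delta_U]$. Any $a$ that attains $\Delta_U$ has, almost everywhere, $b=1$ where $\psi>0$ and $b=0$ where $\psi<0$. If $p_1/p_2$ is constant, then $\Delta_L=\Delta_U=0$. If $p_1/p_2$ is nondecreasing and not constant, then $\Delta_L>0$.*

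Call $[\Delta_L,\Delta_U]$ the *sharp interval*. A sample cannot enforce (3) exactly, for the following reason. Suppose $v$ takes its least possible value on a fraction $b$ of the cells near $x$ and equals one on the rest. Suppose also that the regional masses fluctuate from cell to cell with standard deviation $\sigma(x)$. Correlation between the two patterns shifts the local average of $a$ by an amount of order $\sigma\sqrt{b(1-b)}$. Ties reveal the fluctuations only if $\tau\int\sigma^4$ is large.

This reasoning suggests the definition

$$e(s)=\max\left\{\Delta\big((1+bR)p+\xi\big):\ \int_0^1\frac{|\xi(x)|^4}{b(x)^2(1-b(x))^2}\,dx\le\frac1s\right\}-\Delta_U. \tag{4}$$

The maximum is over $b:[0,1]\to[0,1]$ and $\xi:[0,1]\to\mathbb R^2$, with $0/0=0$. The constraint implies $\int|\xi|\le s^{-1/4}$, so $e(s)$ is well defined for large $s$.

**Theorem 2** *Suppose $z$ is smooth. The following hold for all large $s$.*

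*(a) $cs^{-2/5}\le e(s)\le Cs^{-1/4}$.*

*(b) If $p_1/p_2$ is constant, then $e(s)\ge cs^{-1/4}$.*

*(c) Suppose that, for every $a$ attaining $\Delta_U$, the switching function has nonzero one-sided derivatives at each of its zeros. Then $e(s)\le Cs^{-2/5}$. This condition holds whenever $p_1/p_2$ is monotone and not constant.*

## 4 Estimation

### 4.1 Maximum Likelihood

The maximum likelihood estimate (mle) of the sharp interval is found by imposing (1) and (2) on the empirical distributions. In a cell observed in only one region, (2) adds nothing to (1). In a cell observed in both, it can be satisfied by taking $v=1$.

Under $P_z$, the expected fraction of measurements in cells of the second kind is $O(n/K)$. Imposing (2) therefore moves the endpoints of the mle by $O_P(n/K)$. If $n/K\to0$, the mle converges to the separate interval.

### 4.2 A Lower Bound for All Honest Intervals

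Call $\hat\Delta_U-\Delta_U$ the *overshoot* of an interval.

**Theorem 3** *Suppose $z$ is smooth and $[\hat\Delta_L,\hat\Delta_U]$ is honest.*

*(a) If $n\to\infty$ and $\tau\to0$, then for every $\gamma>0$,*

$$\liminf P_z\{\hat\Delta_U\ge\Delta_U^s-\gamma\}\ge1-\alpha.$$

*(b) For every $\beta>0$ there are $C_1$ and $n_0$, depending only on $z$ and $\beta$, such that for all $K\ge n\ge n_0$,*

$$P_z\left\{\hat\Delta_U-\Delta_U\ge\tfrac12\,e\big(C_1(1+\tau)\big)\right\}\ge1-\alpha-\beta.$$

Part (a) also applies to unrounded measurements. To see this, take $K=n^3$ and spread each recorded value uniformly over its cell. The result is within total variation $O(n/K)$ of a sample from $z$. Thus, for continuous data and unrestricted $v$, Lambert and Tierney's interval cannot be shortened in the limit, even if the sharp interval is a point.

### 4.3 An Interval Based on Ties

For each level $l=0,\ldots,\lfloor\log_2\tau\rfloor$, group the cells into $2^l$ *blocks* according to which dyadic interval of length $2^{-l}$ contains their midpoints. At level $l$, divide each sample into

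$$B_l=\lceil8\log(4^{l+2}/\alpha)\rceil$$

batches of size $N_l=\lfloor n/B_l\rfloor$. Omit the level if $N_l<2$.

For each region, each value of $Y$ and each block $I$, compute two statistics from every batch:

- The *frequency* is the fraction of observations that have the given $Y$ and lie in $I$.
- The *tie rate* is $K$ times the fraction of pairs in which both observations have the given $Y$ and the same recorded value in $I$.

If $f$ is the corresponding histogram, these statistics have means $\int_If$ and $\int_If^2$.

Retain a grid model if, for every statistic, the median over batches is within two standard deviations of the mean. The mean and standard deviation are those of a single batch under that model. The *tie interval* is the smallest closed interval containing $\Delta$ for all retained models. Medians of batches go back to Nemirovsky and Yudin (1983), and calibration by scale follows Dümbgen and Spokoiny (2001).

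**Theorem 4** *The tie interval is honest. If $z$ is smooth, there is a constant $C$ such that, whenever $K\ge n$ and $\tau\ge C$,*

$$P_z\left\{\hat\Delta_U-\Delta_U\le\min\left[C\tau^{-1/4},\ e\!\left(\frac{\tau}{C\log^3\tau}\right)\right]\right\}\ge1-\alpha.$$

*Here $e(s)$ is read as infinite if $s$ is too small for (4) to be defined.*

The construction uses no knowledge of $z$. Together, Theorems 2, 3 and 4 show that the overshoot can be made to vanish exactly when $\tau\to\infty$. If $p_1/p_2$ is constant, its best order is $\tau^{-1/4}$. Under the condition of Theorem 2(c), its best order lies between $\tau^{-2/5}$ and $\tau^{-2/5}(\log\tau)^{6/5}$.

## 5 An Example

Suppose a quarter of the measurements are verified at every concentration, and

$$p_1(x)=\frac{1+\theta(2x-1)}4,\qquad p_2(x)=\frac14,\qquad q_j=3p_j,\qquad 0\le\theta<1.$$

When $\theta=0$, Lambert and Tierney's bounds place each mean in $[1/3,2/3]$. The separate interval is $[-1/3,1/3]$, while the sharp interval is $\{0\}$.

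When $\theta>0$, every model with a common $v$ has

$$\Delta=\frac{2\theta\,\mathrm{Var}_{F_2}(X)}{1+\theta(2\mu_2-1)}\in(0,\ 3\theta/4].$$

For small $\theta$, the sharp interval is short and excludes zero, but the separate interval is still close to $[-1/3,1/3]$. Table 1 shows what can be learned from samples.

**Table 1:** Orders of magnitude in the example. The last column omits logarithmic factors. In every row, the mle converges to the separate interval.

| $K$ | Fraction of measurements tied | Best overshoot, $\theta=0$ | Best overshoot, fixed $\theta>0$ |
|---|---|---|---|
| $n^{5/2}$ | $n^{-3/2}$ | does not vanish | does not vanish |
| $n^{3/2}$ | $n^{-1/2}$ | $n^{-1/8}$ | $n^{-1/5}$ |
| $n^{5/4}$ | $n^{-1/4}$ | $n^{-3/16}$ | $n^{-3/10}$ |

In the last two rows, a vanishing fraction of tied measurements is enough to establish the sign of $\Delta$ for every fixed $\theta>0$.

## 6 Discussion

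A common, unrestricted $v$ constrains the two regions only at values that both can produce. Without ties, the data cannot rule out that the regions occupy interleaved, disjoint sets of values. Ties limit that possibility, and (4) measures what remains of it.

The assumption concerns the recorded measurement. Further rounding creates ties, but it also requires the stronger assumption that the regions share a verification probability on the coarser grid. The assumption cannot be tested, because $v=1$ fits all data. Lambert and Tierney also give chemical reasons why it may fail.

Several questions remain. The logarithmic gap between Theorems 3 and 4 is closed here only when the order is $\tau^{-1/4}$. The case $K<n$ is not treated. The lower bounds use rapidly oscillating $v$, so they do not apply when $v$ is assumed to be nondecreasing. Finally, the tie interval has conservative constants and requires a nonconvex optimization, so more work is needed before it can be used on samples as small as those from Love Canal.

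## APPENDIX: PROOFS OF THEOREMS

We first record three facts.

*Linearization.* Put $S(a)=(\int a_1,\int xa_1,\int a_2,\int xa_2)$. Identify $u\in\mathbb R^4$ with the function $u(x)=(u_1+u_2x,\ u_3+u_4x)$, so that $u\cdot S(a)=\int u\cdot a$. As a function of $S$, the difference $\Delta$ has gradient

$$u_a(x)=\big((x-\mu_1)/\pi_1,\ -(x-\mu_2)/\pi_2\big),$$

and $\psi=u_a\cdot p$. Where $S$ is bounded and $\pi_j\ge\frac12\int p_j$, the function $\Delta$ is Lipschitz in $S$ and

$$\left|\Delta(a')-\Delta(a)-\int u_a\cdot(a'-a)\right|\le C|S(a')-S(a)|^2. \tag{5}$$

*Convexity.* Let $\mathcal S(\epsilon)$ be the set of vectors $S((1+bR)p+\xi)$ allowed in (4) when $s=\epsilon^{-4}$. Define $\mathcal S(0)$ by taking $\xi=0$. The integrand in (4) is the square of $|\xi|^2/b+|\xi|^2/(1-b)$, so it is convex and lower semicontinuous in $(b,\xi)$. The feasible pairs form a closed, bounded, convex subset of $L^2$, which is weakly compact. Hence $\mathcal S(\epsilon)$ is compact and convex. Each of its points is within $C\epsilon$ of $\mathcal S(0)$.

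*Level sets.* If $f$ is in the span of $1,x,x^2,p_1,xp_1,p_2,xp_2$, then $\{f>0\}$ is a union of at most $C$ intervals. Indeed, on each analytic piece, the nonzero members of this finite-dimensional space have a bounded number of zeros, by compactness of its unit sphere and Hurwitz's theorem.

**Proof of Theorem 1** The possible differences are the continuous image of $\mathcal S(0)$, so they form a closed interval. At a maximizer, differentiation along segments gives $\int R\psi(b'-b)\le0$ for every $b'$. This forces the stated form of $b$.

With $\rho=p_1/p_2$, equation (3) gives $a_1=\rho a_2$, so

$$\Delta(a)=\mathrm{Cov}_{F_2}(X,\rho(X))\,/\,E_{F_2}\rho(X).$$

This is zero if $\rho$ is constant. It is positive if $\rho$ is nondecreasing and not constant, because $F_2$ has a positive density. The minimum is attained, so $\Delta_L>0$. ∎

**Proof of Theorem 2** Put $\epsilon=s^{-1/4}$.

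*(a)* The upper bound follows because $\mathcal S(\epsilon)$ is within $C\epsilon$ of $\mathcal S(0)$.

For the lower bound, let $a=(1+bR)p$ attain $\Delta_U$ and put $u=u_a$. We claim that $\psi(x_0)=0$ and $u(x_0)\ne0$ for some $x_0$. Since $\int(1+bR)\psi=0$, the function $\psi$ has a zero. If $\mu_1\ne\mu_2$, then $u$ never vanishes and the claim follows. If $\mu_1=\mu_2=\mu$, write $\psi=(x-\mu)k$ with $k=p_1/\pi_1-p_2/\pi_2$, and note that $\int(1+bR)k=0$. If $k$ had no zero other than $\mu$, either $k$ or $\psi$ would have one strict sign away from $\mu$. That is impossible, which proves the claim.

On an interval of length $t$ containing $x_0$, replace $b$ by $1/2$ and set $\xi=\frac12\epsilon t^{-1/4}u/|u|$. Set $\xi=0$ elsewhere. This pair is feasible, and $|\psi|\le Ct$ on the interval. Take $t=\kappa\epsilon^{4/5}$. For small $\epsilon$, the vector $S$ moves by at most $Ct$, so (5) gives

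$$e(s)\ge c\epsilon t^{3/4}-Ct^2=(c\kappa^{3/4}-C\kappa^2)\,\epsilon^{8/5}.$$

A small fixed $\kappa$ proves (a).

*(b)* Here $b=1/2$ attains $\Delta_U$. Let $u$ be the gradient there and take $\xi=\frac12\epsilon u/|u|$. Then (5) gives $e(s)\ge c\epsilon-C\epsilon^2$.

*(c)* Let $(b,\xi)$ attain the maximum in (4). Let $u$ be the gradient there and put $\psi=u\cdot p$. As $\epsilon\to0$, the maximizers over $\mathcal S(\epsilon)$ approach the compact set of maximizers over $\mathcal S(0)$. Hence $|\psi|+|\psi'|\ge c$ on each analytic piece for small $\epsilon$. With the fact about level sets, this gives, for all $t>0$,

$$\mathrm{Leb}\{|\psi|\le t\}\le Ct,\qquad\int_{|\psi|>t}\psi^{-2}\le C/t.$$

Put $b^0=1\{\psi>0\}$ and $\Lambda=\int R|\psi||b-b^0|$. Differentiating toward the feasible pair $(b^0,0)$ shows that

$$\Lambda\le\int u\cdot\xi\le C\|\xi\|_1.$$

By Hölder's inequality, $\int|b-b^0|^{2/3}\le Ct+C\Lambda^{2/3}t^{-1/3}$ for all $t>0$. This integral is therefore at most $C\Lambda^{1/2}$. Since $b(1-b)\le|b-b^0|$, the constraint in (4) and Hölder's inequality give

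$$\|\xi\|_1\le\epsilon\left(\int|b-b^0|^{2/3}\right)^{3/4}\le C\epsilon\|\xi\|_1^{3/8}.$$

Thus $\|\xi\|_1\le C\epsilon^{8/5}$. Removing $\xi$ leaves a difference of at most $\Delta_U$, so $e(s)\le C\epsilon^{8/5}$.

Finally, suppose $\rho=p_1/p_2$ is nondecreasing and not constant. Every $a$ of the form (3) has $\Delta>0$, so $\psi(\mu_1)\ne0$. For $x\ne\mu_1$,

$$\psi(x)=(x-\mu_1)p_2(x)\left\{\frac{\rho(x)}{\pi_1}-\frac1{\pi_2}-\frac{\Delta}{\pi_2(x-\mu_1)}\right\}.$$

The expression in braces has strictly positive one-sided derivatives, which proves the condition in (c). The nonincreasing case is symmetric. ∎

**Proof of Theorem 3** We use the standard second moment method for mixtures (Ingster and Suslina, 2003). In this proof, $p_j$, $q_j$ and $R$ are computed from $z^K$, and the subscript $k$ denotes a cell.

*Step 1: a general bound.* Independently in each cell, draw $\eta_k\in[-1,1]^2$ with mean zero, and multiply both densities of region $j$ by $1+\eta_{jk}$. Call the result $z'$. Along with $\eta_k$, draw $a'_k$ satisfying (1) and (2) for $z'_k$. Put

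$$\bar a=Ea',\qquad V=K^{-1}\sum_k(E|\eta_k|^2)^2.$$

We show that, for large $n$,

$$P_z\{\hat\Delta_U\ge\Delta(\bar a)-K^{-4/9}\}\ge1-\alpha-(e^{C\tau V}-1)^{1/2}-Cn^{-1/9}. \tag{6}$$

The coordinates of $S(a')$ and the verified masses $\int p_j'$ have variances at most $C/K$. Also $\int\bar a_j\ge\int p_j>0$. By Chebyshev's inequality, with probability at least $1-CK^{-1/9}$, the verified masses are positive and $\Delta(a')\ge\Delta(\bar a)-K^{-4/9}$. On this event, normalizing each region to total mass one gives a grid model. Normalization changes neither $v$ nor $\Delta(a')$.

Now observe independent Poisson processes with intensities $2nz'$. Apply the interval to $n$ randomly chosen observations from each region, and set $\hat\Delta_U=1$ if there are too few. By honesty, the event in (6) has probability at least $1-\alpha-CK^{-1/9}$ under the mixture over $z'$.

The chi-squared divergence of this mixture from the processes with intensities $2nz^K$ satisfies

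$$1+\chi^2=\prod_kEe^{W_k},\qquad W_k=\frac{2n}K\sum_j(p_{jk}+q_{jk})\eta_{jk}\tilde\eta_{jk},$$

where $\tilde\eta$ is an independent copy of $\eta$. Each $W_k$ has mean zero and is bounded, because $n\le K$. Therefore

$$Ee^{W_k}\le1+C(n/K)^2(E|\eta_k|^2)^2,$$

and $1+\chi^2\le e^{C\tau V}$. Total variation is at most $\sqrt{\chi^2}$. Under $2nz^K$, the chance of too few observations is at most $4/n$. This proves (6).

*Step 2: part (a).* Take $a$ satisfying (1) and attaining $\Delta_U^s$, and replace it by its cell averages. This changes $\Delta$ by $O(1/K)$.

In each cell, choose a region $j$ by a fair coin. Set $\eta_{jk}=1$ and $a'_{jk}=2a_{jk}$. For the other region, set $\eta=-1$ and $a'=0$. Conditions (1) and (2) hold with $v_k=p_{jk}/a_{jk}$. Since $\bar a=a$ and $V=4$, part (a) follows from (6).

*Step 3: part (b).* Put $s=C_1(1+\tau)$ and let $(b,\xi)$ attain the maximum in (4). Replace $b$ and $\xi$ by their cell averages. Jensen's inequality preserves the constraint, and passing to the grid changes $S$ by $O(1/K)$.

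Choose $c_0>0$, independent of $K$, with $R_kp_{jk}\ge c_0$ for all $j$ and $k$. Set $\xi_k=0$ wherever $|\xi_k|>c_0b_k(1-b_k)$. This changes $S$ by at most

$$C\int\frac{|\xi|^2}{b(1-b)}\le Cs^{-1/2}.$$

Draw independent $\zeta_k\sim\text{Bernoulli}(b_k)$ and put

$$\eta_{jk}=\frac{(\zeta_k-b_k)\,\xi_{jk}}{b_k(1-b_k)R_kp_{jk}},\qquad a'_{jk}=(1+\zeta_kR_k)(1+\eta_{jk})p_{jk}.$$

Then $|\eta_{jk}|\le1$ and $E\eta_{jk}=0$. Conditions (1) and (2) hold with $v_k=1/(1+\zeta_kR_k)$. Direct calculation gives $\bar a=(1+bR)p+\xi$ and $V\le c_0^{-4}/s$.

For large $C_1$ and $n$, inequality (6) now shows that, with probability at least $1-\alpha-\beta$,

$$\hat\Delta_U-\Delta_U\ge e(s)-C(s^{-1/2}+K^{-4/9}).$$

Here $C_1\le s\le2C_1K$, and $e(s)\ge cs^{-2/5}$ by Theorem 2(a). Choosing first $C_1$ and then $n_0$ large makes the subtracted term at most $e(s)/2$. ∎

**Proof of Theorem 4**

*Step 1: coverage.* A batch statistic is more than two standard deviations from its mean with probability at most $1/4$. By Hoeffding's inequality, its median is that far away with probability at most $e^{-B_l/8}\le\alpha4^{-l-2}$. There are $8\cdot2^l$ statistics at level $l$. Summing over levels shows that the true model is retained with probability at least $1-\alpha$, so the interval is honest.

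The distribution $z^K$ comes from a grid model, for example one with $v=1$. Assume from now on that it is retained and that $\tau$ is large. Let $z'$ and $a'$ belong to any retained model. The rest of the proof is deterministic.

*Step 2: what retention implies.* Put $L=\log\tau$ and $\delta=z'-z$. We show that

$$\sup_x\left|\int_0^x\delta\right|+\int_0^1|\delta|^2\le C\tau^{-1/2}, \tag{7}$$

and that, for every interval $J$,

$$\int_J|\delta|^2\le C\left(L\sqrt{|J|/\tau}+L^2/\tau\right). \tag{8}$$

Let $f$ and $f'$ be corresponding components of $z^K$ and $z'$, and put $d=f'-f$. Since $|z^K-z|\le C/K\le C/\tau$, it suffices to prove (7) and (8) for $d$.

Fix a block $I$ at level $l$, so that $|I|\le2^{1-l}$. Write $N=N_l$ and $\tau_l=N^2/K$, and note that $c\tau/(l+1)^2\le\tau_l\le N$. Put

$$r_l=(l+1)2^{-l/2}\tau^{-1/2}+(l+1)^2/\tau.$$

Because both models are retained, their means for any statistic differ by at most twice the sum of their standard deviations. For the frequency, both variances are at most $(C|I|+|\int_Id|)/N$. Solving the resulting inequality gives $|\int_Id|\le Cr_l$.

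An interval $[0,x]$ is a disjoint union of at most one block from each level and part of one finest block. Since $f,f'\ge0$, the partial block contributes at most $C/\tau+Cr_l$, with $l$ the finest level. Summing over levels gives $\sup_x|\int_0^xd|\le C\tau^{-1/2}$. The variation of $f$ on $I$ is at most $C|I|$, so integration by parts gives $|\int_Ifd|\le Cr_l$.

Now put $Q=\int_Id^2$. The tie rate is a U-statistic of order two. Its variance under $z'$ is at most

$$\frac4N\int_I(f')^3+\frac{2K}{N(N-1)}\int_I(f')^2\le C\left(\frac{|I|+Q}{\tau_l}+\frac{Q^{3/2}}{\sqrt{\tau_l}}\right),$$

where we used $f'\le C+|d|$ and $\max_I|d|\le\sqrt{KQ}$. By Young's inequality, its standard deviation is at most $Q/4+Cr_l$. Its standard deviation under $z^K$ is at most $Cr_l$. Hence

$$Q=\int_I(f')^2-\int_If^2-2\int_Ifd\le Q/2+Cr_l.$$

Taking $l=0$ completes (7). Any interval $J$ is covered by at most three blocks at a level with $2^{-l}\le2|J|+2/\tau$, which gives (8).

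*Step 3: a bound in each direction.* Fix a unit vector $u\in\mathbb R^4$. All constants below are uniform in $u$. Put $\psi=u\cdot p$, $h(x)=|u(x)|$ and

$$\Gamma(x,y)=\min\{h(x)y,\ h(x)^2y^2/|\psi(x)|\},\qquad y\ge0.$$

A ratio with denominator $|\psi|=0$ is read as infinite. Let $H_\epsilon(u)$ be the maximum of $u\cdot S$ over $\mathcal S(\epsilon)$, so that $H_0(u)=\int(\psi+R\psi_+)$.

Choose a piecewise constant $j(x)$ with $R=q_j/p_j$. This is possible with finitely many pieces because $z$ is smooth. Let $D(x)$ be the gradient of $q_j/p_j$ with respect to $z$, and let $\delta_p=p'-p$. Define $\ell(x)$ by

$$\ell\cdot\delta=(1+R\,1\{\psi>0\})\,u\cdot\delta_p+\psi_+D\cdot\delta.$$

We claim that, pointwise,

$$u\cdot a'\le\psi+R\psi_++\ell\cdot\delta+C|\delta|^2+C\Gamma(x,|\delta|). \tag{9}$$

If $|\delta|$ exceeds half the smallest value of the four densities, the term $C|\delta|^2$ makes (9) hold. Otherwise $a'$ has the form (3) at $z'$. With $y=u\cdot\delta_p$,

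$$u\cdot a'\le\psi+y+R(z')(\psi+y)_+.$$

Now use $R(z')\le R+D\cdot\delta+C|\delta|^2$ and

$$(\psi+y)_+\le\psi_++y\,1\{\psi>0\}+\min(|y|,\ y^2/|\psi|).$$

This proves (9).

By the fact about level sets, $\ell$ is bounded and has total variation at most $C$. Integrating (9) and using (7) gives

$$u\cdot S(a')\le H_0(u)+C\tau^{-1/2}+C\int\Gamma(x,|\delta|)\,dx. \tag{10}$$

The last integral is at most $C\int|\delta|\le C\tau^{-1/4}$. Since $u$ is arbitrary, $S(a')$ is within $C\tau^{-1/4}$ of the convex set $\mathcal S(0)$. This proves the first bound in the theorem.

*Step 4: a sharper bound on the integral.* Put $\epsilon=(L^3/\tau)^{1/4}$ and

$$\omega=\sup\left\{\int\Gamma(x,\sigma(x))\,dx:\ \sigma\ge0,\ \|\sigma\|_4\le\epsilon\right\}.$$

Since $|\psi|\le Ch$ and $\int h\ge c$, the choice $\sigma=\epsilon$ gives $\omega\ge c\epsilon^2$.

For $t>0$ define

$$\lambda=\min(h^{2/3}/t,\ h^2/|\psi|).$$

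The quantity $t^3\|\lambda\|_2$ increases continuously from zero to infinity with $t$. Choose $t$ to make it equal to $\epsilon^2$. Then $t\ge c\epsilon$ and $\lambda\le C/\epsilon$.

The function $\sigma=(t^3\lambda)^{1/2}$ has $\|\sigma\|_4=\epsilon$ and $\Gamma(x,\sigma)\ge t^3\lambda^2$. Hence

$$\omega\ge t^3\|\lambda\|_2^2=\epsilon^2\|\lambda\|_2.$$

On the other hand, $\Gamma(x,y)\le\lambda y^2+t^3\lambda^2$ for all $y$. This is immediate where $\lambda=h^2/|\psi|$. Elsewhere, $hy$ is the geometric mean of the two terms on the right. Therefore

$$\int\Gamma(x,|\delta|)\,dx\le\int\lambda|\delta|^2+\omega.$$

The set $\{\lambda>y\}$ is defined by $h^2>(ty)^3$ and $h^2>y|\psi|$. Since $h^2$ is a quadratic polynomial, this set is a union of at most $C$ intervals. Let $m(y)$ be its length. By (8),

$$\int\lambda|\delta|^2\le C\int_0^{C/\epsilon}\left(L\sqrt{m(y)/\tau}+L^2/\tau\right)dy.$$

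The Cauchy–Schwarz inequality and $\int_0^\infty y\,m(y)\,dy=\|\lambda\|_2^2/2$ give

$$\int_0^{C/\epsilon}\sqrt{m(y)}\,dy\le1+CL^{1/2}\|\lambda\|_2.$$

It follows that $\int\lambda|\delta|^2\le C\epsilon^2(1+\|\lambda\|_2)\le C\omega$. Thus (10) becomes

$$u\cdot S(a')\le H_0(u)+C\omega. \tag{11}$$

*Step 5: comparison with (4).* Let $A\ge1$ and $\|\sigma\|_4\le\epsilon$. For any $b$, the choice $\xi=A\sigma\sqrt{b(1-b)}\,u/|u|$ is feasible for $\mathcal S(A\epsilon)$. Put $y=A\sigma h$ and choose $b$ pointwise. The calculation behind the bound of Scarf (1958) gives

$$\max_{0\le b\le1}\left\{bR\psi+y\sqrt{b(1-b)}\right\}-R\psi_+=\tfrac12\left(\sqrt{R^2\psi^2+y^2}-R|\psi|\right)\ge cA\,\Gamma(x,\sigma).$$

Therefore $H_{A\epsilon}(u)\ge H_0(u)+cA\omega$.

For a large constant $A$, inequality (11) now gives $u\cdot S(a')\le H_{A\epsilon}(u)$ for every $u$. Since $\mathcal S(A\epsilon)$ is compact and convex, it contains $S(a')$. Every retained model thus has

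$$\Delta(a')\le\Delta_U+e\big(\tau/(A^4L^3)\big),$$

which is the second bound. ∎
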